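# Hiding Variables in Causal Networks: the Smallest Latent Structures That Can Be Found

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that look for latent causes are evaluated by hiding some variables of a known network. Often the remaining variables are described perfectly by another directed acyclic graph (DAG), and there is nothing to find. We ask how many variables must be hidden before this stops being true, assuming no selection bias. For independence tests, we prove that every minimal hidden set that can be noticed is the interior of a path in a moral graph that avoids two Markov blankets. For the full distribution of discrete variables, with no bound on the number of hidden states, every minimal set is the interior of a single trek with instruments. Both minima can therefore be computed in polynomial time. The same theorems characterize the DAGs all of whose margins are again DAG models, in either sense.

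**Keywords:** Graphical Models, Latent Variables, Marginalization, Markov Blankets.

## 1 Introduction: Question & Related Work

Pellet and Elisseeff (2008) evaluate their algorithm MBCS* by hiding up to three variables of a benchmark network and learning a partial ancestral graph (PAG) over the rest. This protocol raises a prior question. *Given the network, how many variables have to be hidden before any method could tell that something is missing?* Trying all subsets takes exponential time. The property is not monotone either, since hiding one more variable may erase the evidence for the others.

Earlier work treats one given latent structure. Its independences are those of a DAG exactly when its PAG has no bidirected edge (Zhang, 2008; see Evans, 2023, Proposition 4.1). Pearl and Wermuth (1994) and Textor et al. (2015) study the corresponding question for marginal independences. Work on collapsibility asks the narrower question of when a margin is described by the induced subgraph (Xie and Geng, 2009; Heng et al., 2026).

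A distribution can also betray a latent cause through inequalities, such as those of Bell (1964) and Pearl (1995). Henson et al. (2014) give a sufficient condition for the absence of inequalities. Evans (2023), the closest work to ours, proves that a discrete marginal model equals a DAG model exactly when it imposes none. Deciding this for a given structure is delicate even with four observed variables (Khanna et al., 2024).

We know of no earlier result that ranges over all the hidden sets of a network. We show that the minimal ones are simple enough to be found by shortest-path searches. Two ingredients are borrowed. One is letting an observed variable recompute another from shared noise (Henson et al., 2014; Evans, 2016). The other is testing adjacency with a perfectly correlated pair (Evans, 2016).

Section 2 states the two problems. Section 3 solves the one about distributions, and Section 4 the one about independences. Section 5 works through examples, and Section 6 concludes. All proofs are in the supplemental material at the end.

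**Notation** $\mathcal G$ is a DAG over $\mathbf V$ with $n$ nodes and $m$ arcs. The hidden set is $\mathbf H$, and $\mathbf O=\mathbf V\setminus\mathbf H$ is observed. $\mathbf{An}(\mathbf U)$ contains $\mathbf U$ and its ancestors. A *family* is a node together with its parents. The moral graph $\mathcal G^m(\mathbf U)$ has node set $\mathbf{An}(\mathbf U)$ and makes the family of each of these nodes a clique. The *interior* of a path is its set of nodes other than the ends. An $\mathbf H$-*path* is a path whose interior, possibly empty, lies in $\mathbf H$. We write $(X\perp Y\mid\mathbf S)$ for d-separation.

## 2 Revealing Sets & Detectable Sets

**Definition 2.1 (Revealing set)** *A DAG over $\mathbf O$* represents $\mathbf H$ *if its d-separations are exactly those of $\mathcal G$ among $\mathbf O$. The set $\mathbf H$ is* revealing *if no DAG represents it.*

Under faithfulness, these are the sets for which the PAG reports a latent cause.

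For the second notion, give each variable a finite state space with at least two states, to be used whenever it is observed. Hidden variables may take values in finite sets of any size. Let $\mathcal P(\mathcal G,\mathbf H)$ be the set of margins over $\mathbf O$ of distributions that factorize according to $\mathcal G$.

**Definition 2.2 (Detectable set)** *$\mathbf H$ is* detectable *if $\mathcal P(\mathcal G,\mathbf H)\neq\mathcal P(\mathcal G^*,\emptyset)$ for every DAG $\mathcal G^*$ over $\mathbf O$.*

Let $r(\mathcal G)$ and $d(\mathcal G)$ be the smallest sizes of a revealing and of a detectable set, or $\infty$ if there is none.

The motivating example of Pellet and Elisseeff (2008), with a longer hidden chain, is

$$W\to X\leftarrow L_1\to L_2\to\cdots\to L_k\to Y\leftarrow Z. \tag{1}$$

Hiding $L_1,\dots,L_k$ produces V-structures at $X$ and at $Y$, which ask for opposite orientations of the link between them. Hiding $W$ as well removes the conflict, and leaves the DAG $X\to Y\leftarrow Z$.

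Call two observed variables *inseparable* if no subset of the other observed variables d-separates them. We use four standard facts.

- **(F1)** $(X\perp Y\mid\mathbf S)$ holds if and only if $\mathbf S$ separates $X$ from $Y$ in $\mathcal G^m(\mathbf S\cup\{X,Y\})$ (Lauritzen et al., 1990).
- **(F2)** By (F1), $X$ and $Y$ are inseparable if and only if an $\mathbf H$-path joins them in $\mathcal G^m(X,Y)$. Otherwise the other observed members of $\mathbf{An}(X,Y)$ separate them.
- **(F3)** By (F1), if $(X\perp Y\mid\mathbf S)$ and $(X\not\perp Y\mid\mathbf S\cup\{Z\})$, then $Z\notin\mathbf{An}(\mathbf S\cup\{X,Y\})$.
- **(F4)** Every DAG has a faithful distribution on the given state spaces (Meek, 1995).

By (F4), the independences shared by all members of $\mathcal P(\mathcal G,\mathbf H)$ are the d-separations among $\mathbf O$. Every revealing set is thus detectable, and $d(\mathcal G)\le r(\mathcal G)$.

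## 3 Detectable Sets & Instrumented Treks

A *trek* between $X$ and $Y$ consists here of two directed paths of positive length, from a common top to $X$ and to $Y$, that share only the top.

**Definition 3.1 (Instrumented trek)** *An* instrument *for an end of a trek is a parent of that end which lies off the trek and is adjacent to no other node of it. The trek is* instrumented *if both ends have instruments, or if one end has an instrument and is an ancestor of the other.*

The first case is the shape of a Bell experiment, and the second is that of an instrumental variable.

**Theorem 3.2**

*(i) The interior of an instrumented trek is detectable. So is any larger set that leaves observed the two ends, the chosen instruments, and the neighbors of these instruments.*

*(ii) Every detectable set contains the interior of an instrumented trek.*

*Hence $d(\mathcal G)$ is the smallest size of such an interior, and every margin of $\mathcal G$ is exactly a DAG model if and only if $\mathcal G$ has no instrumented trek.*

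In particular, constraints that need several independent hidden causes never give a minimal detectable set.

Part (ii) rests on a sufficient condition for a margin to be a DAG model. Write $U\leadsto X$ if there is a directed $\mathbf H$-path of positive length from $U$ to $X$. A *root* is a hidden node without hidden parents. For an observed node $X$ and a root $T$, let

- $\mathbf P(X)$ be the set of observed nodes $U\leadsto X$;
- $\mathbf R(X)$ be the set of roots $U\leadsto X$;
- $\mathbf C(T)$ be the set of observed nodes $X$ with $T\leadsto X$.

For $X,Y\in\mathbf C(T)$, write $X\le_T Y$ if $\mathbf R(X)\subseteq\mathbf R(Y)$ and $\mathbf P(X)\subseteq\mathbf P(Y)\cup\mathbf C(T)$.

**Lemma 3.3** *Suppose that for every root $T$ and all distinct $X,Y\in\mathbf C(T)$, we have $X\le_T Y$ or $Y\le_T X$, and that the former holds whenever $X\in\mathbf P(Y)$. Then $\mathbf H$ is not detectable.*

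## 4 Finding the Smallest Revealing Set with Markov Blankets

### 4.1 Bridges

Treks do not account for all minimal revealing sets, as Section 5 shows. We need paths in a moral graph, which may use links between spouses. Let $\mathbf B(W\mid Y)$ consist of $W$ and its neighbors in $\mathcal G^m(W,Y)$. This is $W$ together with its Markov blanket in the subgraph induced by $\mathbf{An}(W,Y)$.

**Definition 4.1 (Bridge)** *Let $W\to X$ and $Z\to Y$ be arcs such that neither of $X,Y$ is an ancestor of the other. A* bridge *for these arcs is a path from $X$ to $Y$ in $\mathcal G^m(X,Y)$ whose interior avoids $\mathbf B(W\mid Y)\cup\mathbf B(Z\mid X)$.*

**Theorem 4.2**

*(i) The interior of a bridge is revealing, and its PAG contains $X\leftrightarrow Y$. The same holds for any larger set disjoint from $\{X,Y\}\cup\mathbf B(W\mid Y)\cup\mathbf B(Z\mid X)$.*

*(ii) Every inclusion-minimal revealing set is the interior of a bridge.*

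*Hence $r(\mathcal G)$ is the smallest size of such an interior, and the independences of every margin of $\mathcal G$ are those of a DAG if and only if $\mathcal G$ has no bridge.*

A bridge produces the two conflicting V-structures of (1). For general hidden sets, discriminating paths are a second source of bidirected edges (Evans, 2023). The theorem shows that a minimal set always exhibits the conflict of (1).

### 4.2 The Search

**Algorithm 1** (smallest revealing set)

1. List the pairs of arcs $W\to X$, $Z\to Y$ such that neither of $X,Y$ is an ancestor of the other.
2. For each pair, find a shortest path from $X$ to $Y$ in $\mathcal G^m(X,Y)$ whose interior avoids $\mathbf B(W\mid Y)\cup\mathbf B(Z\mid X)$.
3. Return the smallest interior found, or "none."

**Corollary 4.3** *A smallest revealing set and a smallest detectable set can each be found, or shown not to exist, in time $O(n+m^3)$.*

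Bounded local density gives no bound on the number of variables that must be hidden. It does bound the number that must be observed.

**Corollary 4.4** *Suppose that all Markov blankets of $\mathcal G$ have at most $b$ members. If some set is revealing, then some revealing set leaves at most $2b$ variables observed. The same holds for detectable sets.*

## 5 Worked Examples

**Long chains.** In (1), the only instrumented trek is the whole trek from $X$ to $Y$, and it is a bridge. Thus $d=r=n-4$. For $k\ge2$, all Markov blankets have at most three members.

**Detectable but never revealing.** Take $W\to X\to Y$ and $X\leftarrow L\to Y$. The trek through $L$ is instrumented, so $d=1$. There is no bridge, since the only two nodes with parents are $X$ and its child $Y$. Thus $r=\infty$.

**A minimal revealing set that is not a trek.** Take

$$W\to X\leftarrow L_1\to C\leftarrow L_2\to Y\leftarrow Z,\qquad X\leftarrow C\to Y.$$

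The path $X,L_1,L_2,Y$ is a bridge that uses the spouse link $L_1-L_2$. Neither $L_i$ is revealing alone, because its two children are adjacent.

**Networks that hide nothing.** An instrument forms a V-structure with the trek. Hence $d=r=\infty$ for DAGs without V-structures. The same holds when every node has at most one child, since there is then no trek.

**ALARM.** This benchmark contains

ERRLOWOUTPUT → HRBP ← HR → HREKG ← ERRCAUTER.

The two outer nodes have no parents, and all their children are sinks. The middle path is therefore a bridge, and $d=r=1$.

## 6 Conclusion

The smallest latent structures that can be noticed are paths: instrumented treks for distributions, and bridges for independences. They can be found in polynomial time, so a benchmark can be built with a guarantee that there is a latent cause to find.

The results concern exact models without selection bias, and say nothing about sample size. Theorem 3.2 identifies the minimal detectable sets, but does not decide every larger set. Restricting the hidden variables to few states, or to linear Gaussian mechanisms, can create further constraints. We also leave open the complexity of making the PAG show $X\leftrightarrow Y$ for a prescribed pair.

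## Supplemental Material: Proofs

### A Proof of Lemma 3.3

Call observed nodes $X,Y$ *confounded* if $\mathbf R(X)\cap\mathbf R(Y)\neq\emptyset$. Put

$$\mathbf K(X)=\bigcup_{T\in\mathbf R(X)}\mathbf C(T),\qquad \mathbf N(X)=\mathbf R(X)\cup\mathbf P(X)\cup\mathbf K(X).$$

If $X\le_T Y$, then $\mathbf N(X)\subseteq\mathbf N(Y)$. For confounded $X,Y$, the hypothesis therefore gives:

- (a) one of $\mathbf N(X),\mathbf N(Y)$ contains the other;
- (b) $\mathbf N(X)\subseteq\mathbf N(Y)$ if $X\in\mathbf P(Y)$.

Note also that $\mathbf N(X)\subseteq\mathbf N(Y)$ implies $\mathbf R(X)\subseteq\mathbf R(Y)$.

**An order on the observed nodes.** Draw a plain arc from $X$ to $Y$ if $X\in\mathbf P(Y)$. Draw a strict arc $X\Rightarrow Y$ if $X,Y$ are confounded and $\mathbf N(X)\subsetneq\mathbf N(Y)$. We claim that these arcs form no directed cycle.

Otherwise take a shortest cycle. Plain arcs alone are acyclic, so the cycle contains some $X\Rightarrow Y$. Let $U$ precede $X$ on it. If $U\Rightarrow X$, then $U\Rightarrow Y$. If $U\in\mathbf P(X)$, then $U\in\mathbf P(Y)\cup\mathbf K(Y)$. Suppose that $U\in\mathbf K(Y)$. The inclusion $\mathbf N(Y)\subseteq\mathbf N(U)$ would make $U$ and $X$ confounded, and (b) would give $\mathbf N(U)\subseteq\mathbf N(X)\subsetneq\mathbf N(Y)$, which is absurd. So $U\Rightarrow Y$ by (a). In every case $U\ne Y$ and there is an arc from $U$ to $Y$. This shortens the cycle and proves the claim.

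Fix a topological order $<$ of these arcs. Let

$$\mathbf K^<(Y)=\{X\in\mathbf K(Y):X<Y\},\qquad\mathbf Q(Y)=\mathbf P(Y)\cup\mathbf K^<(Y).$$

For $X\in\mathbf K^<(Y)$, (a) gives $\mathbf N(X)\subseteq\mathbf N(Y)$, and hence

$$\mathbf R(X)\subseteq\mathbf R(Y),\qquad\mathbf Q(X)\subseteq\mathbf Q(Y).\tag{2}$$

Let $\mathcal G^*$ be the DAG with parent sets $\mathbf Q(Y)$. We show that $\mathcal P(\mathcal G,\mathbf H)=\mathcal P(\mathcal G^*,\emptyset)$.

**Every margin factorizes according to $\mathcal G^*$.** Fix $Y$, and let $\mathbf A$ be the set of ancestors in $\mathcal G$ of the observed nodes $X\le Y$. It contains no other observed node, and no child of $Y$. Put $\mathbf J=\mathbf K^<(Y)\cup\{Y\}$. Let $\mathbf L$ be the set of hidden nodes $U$ with $U\leadsto X$ for some $X\in\mathbf J$.

Let $C\in\mathbf A$ be a child of some $U\in\mathbf L$. There is an observed $X'\le Y$ such that either $C=X'$, or $C$ is hidden and $C\leadsto X'$. A root equal to $U$, or leading to $U$ through hidden nodes, belongs to $\mathbf R(X')$. By (2) it also belongs to $\mathbf R(Y)$. Thus $X'\in\mathbf J$, and $C\in\mathbf J\cup\mathbf L$.

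So every family in $\mathbf A$ that meets $\mathbf L\cup\{Y\}$ is the family of a node of $\mathbf J\cup\mathbf L$. By (2), such a family lies in $\mathbf L\cup\{Y\}\cup\mathbf Q(Y)$. Hence $\mathbf Q(Y)$ separates $Y$ from its other predecessors in $\mathcal G^m(\mathbf A)$. By (F1), applied for every $Y$, the margin factorizes according to $\mathcal G^*$.

**Every distribution of $\mathcal G^*$ is a margin.** Write the distribution as $Y=f_Y(\mathbf Q(Y),\varepsilon_Y)$, with independent finite-valued noises. Store $\varepsilon_Y$ at one root of $\mathbf R(Y)$, or at $Y$ itself if there is none. Let each hidden variable be the tuple of its parents' values and the noises stored at it.

The parents of $Y$ in $\mathcal G$ now determine the values of $\mathbf P(Y)$ and all noises stored in $\mathbf R(Y)$. By (2), $Y$ can recompute the members of $\mathbf K^<(Y)$ in increasing order, and then evaluate $f_Y$. This is a structural model on $\mathcal G$ with the required margin. ∎

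### B Proof of Theorem 3.2

**(i)** Let $W$ be an instrument for $X$, let $\mathbf H$ be as stated, and suppose that $\mathcal P(\mathcal G,\mathbf H)=\mathcal P(\mathcal G^*,\emptyset)$. By (F4), $\mathcal G^*$ represents $\mathbf H$.

Consider a member of $\mathcal P(\mathcal G,\mathbf H)$ in which all observed variables except $W$ and $Y$ are constant, and write it with structural equations. All neighbors of $W$ are observed and differ from $Y$. So $W$ is almost surely a function of its own noise, and $Y$ is almost surely a function of the other noises. They are independent. If $W$ and $Y$ were adjacent in $\mathcal G^*$, they could be perfectly correlated with everything else constant. Hence they are nonadjacent, and $(W\perp Y\mid\mathbf S)$ for some observed set $\mathbf S$.

Any moral graph of $\mathcal G$ that contains $X$ and $Y$ has an $\mathbf H$-path from $W$ to $Y$: go from $W$ to the parent of $X$ on the trek, and follow the trek. Therefore $X\notin\mathbf{An}(\mathbf S\cup\{W,Y\})$, and $(W\not\perp Y\mid\mathbf S\cup\{X\})$.

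If $X$ is an ancestor of $Y$ in $\mathcal G$, this is already a contradiction. Otherwise, we may assume that both ends have instruments. Applying (F3) in $\mathcal G^*$ to each end shows that neither is an ancestor of the other in $\mathcal G^*$. But the trek makes them inseparable, so they are adjacent in $\mathcal G^*$, a contradiction.

**(ii)** Let $\mathbf H$ be detectable. By Lemma 3.3, there are a root $T$ and distinct $X_0,Y_0\in\mathbf C(T)$ such that $X_0\not\le_T Y_0$ and one of the following holds:

1. $Y_0\not\le_T X_0$;
2. $X_0\in\mathbf P(Y_0)$.

Let $\mathbf D$ consist of $T$ and all nodes $U$ with $T\leadsto U$. Let $\mathbf E(X_0)$ consist of $X_0$ and all hidden nodes $U\leadsto X_0$, and define $\mathbf E(Y_0)$ likewise.

Since $X_0\not\le_T Y_0$, some root or observed node $W_0\notin\mathbf D$ satisfies $W_0\leadsto X_0$ but not $W_0\leadsto Y_0$. On a directed $\mathbf H$-path from $W_0$ to $X_0$, let $X$ be the first node in $\mathbf D$, and let $W$ be its predecessor. Then

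$$W\notin\mathbf D,\qquad W\text{ has no child in }\mathbf E(Y_0),\qquad X\in\mathbf E(X_0)\setminus\mathbf E(Y_0).$$

In case 1, obtain $Z\to Y$ symmetrically. In case 2, put $Y=Y_0$. In both cases $Y\in\mathbf E(Y_0)\setminus\mathbf E(X_0)$.

Take directed $\mathbf H$-paths from $T$ to $X$ and to $Y$. They lie in $\mathbf E(X_0)$ and $\mathbf E(Y_0)$ respectively, so neither contains the end of the other. From their last common node onward they form a trek in $\mathbf D$ with hidden interior. Cut the $X$-side at the first child of $W$, and rename that child $X$. In case 1, do the same on the $Y$-side with $Z$.

Now $W$ is off the trek, and $X$ is its only child on the trek. It has no parent in the interior, because all children of interior nodes lie in $\mathbf D$. Thus $W$ is an instrument unless $Y\to W$.

In case 2, $X$ is an ancestor of $Y$, so that arc is absent and the trek is instrumented. In case 1, $Z$ is likewise an instrument unless $X\to Z$. The arcs $Y\to W$ and $X\to Z$ cannot both exist, by acyclicity. If neither exists, both ends have instruments. If $Y\to W$ exists, then $Y$ is an ancestor of $X$ and has the instrument $Z$. The remaining case is symmetric. ∎

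### C Proof of Theorem 4.2

We often use the following observation. If a node has no child in $\mathbf{An}(\mathbf U)$, then its neighbors in $\mathcal G^m(\mathbf U)$ are its parents, and they form a clique.

**(i)** Write the bridge as $X,L_1,\dots,L_k,Y$. Neither end has a child in $\mathbf{An}(X,Y)$, so $k\ge1$, $L_1\to X$ and $L_k\to Y$.

Put $\mathbf S=\mathbf B(W\mid Y)\setminus\{W\}$. We have $X\notin\mathbf S$, since $X\notin\mathbf{An}(W,Y)$. Also $Y\notin\mathbf S$: it has no child in $\mathbf{An}(W,Y)$, and an arc $W\to Y$ would put $L_k$ in $\mathbf B(W\mid Y)$.

By (F1), $(W\perp Y\mid\mathbf S)$. The path $W,L_1,\dots,L_k,Y$ in $\mathcal G^m(X,Y)$ shows that $(W\not\perp Y\mid\mathbf S\cup\{X\})$. By (F3), $X$ is not an ancestor of $Y$ in any DAG, with or without hidden nodes, that has these observed independences. The same holds with the ends exchanged. As $X$ and $Y$ are inseparable, (i) follows.

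**(ii)** Under a hidden set $\mathbf H$, call $W$ a *witness for $X$ against $Y$* if:

- $W,X,Y$ are distinct and observed, and $X\notin\mathbf{An}(W,Y)$;
- $X$ is inseparable from $W$ and from $Y$;
- $W$ is separable from $Y$.

**Lemma C.1** *Let $W$ be such a witness, let $\mathbf H'\subseteq\mathbf H$, and let $\mathcal G^*$ represent $\mathbf H'$. Then $X$ is not an ancestor in $\mathcal G^*$ of any node of $\mathbf A\setminus\mathbf H'$, where $\mathbf A=\mathbf{An}_{\mathcal G}(W,Y)$.*

*Proof.* In $\mathcal G^m(W,X,Y)$, the node $X$ is joined to $W$ and to $Y$ by $\mathbf H$-paths, and its neighbors form a clique. Bypassing $X$ gives an $\mathbf H$-path from $W$ to $Y$. Cut this path at its nodes in $\mathbf A\setminus\mathbf H'$.

If every two consecutive cut nodes were joined by an $\mathbf H'$-path in $\mathcal G^m(W,Y)$, then $W$ and $Y$ would be inseparable under $\mathbf H$. So some consecutive cut nodes $U,U'$ are not so joined. Put $\mathbf S=\mathbf A\setminus(\mathbf H'\cup\{U,U'\})$. Then $\mathbf{An}(\mathbf S\cup\{U,U'\})=\mathbf A$, and $(U\perp U'\mid\mathbf S)$ by (F1). The piece of the path between $U$ and $U'$ shows that $(U\not\perp U'\mid\mathbf S\cup\{X\})$. Apply (F3) in $\mathcal G^*$. ∎

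Inseparable nodes are adjacent in any representing DAG. Thus $\mathbf H'$ is revealing whenever Lemma C.1 excludes both directions for a pair that is inseparable under $\mathbf H'$.

Now let $\mathbf H$ be an inclusion-minimal revealing set. Call a pair *opposed* if each member has a witness against the other under $\mathbf H$.

**Step 1: there is an opposed pair.** Pick $L\in\mathbf H$. By minimality, some DAG $\mathcal G'$ represents $\mathbf H\setminus\{L\}$. Then $\{L\}$ is revealing in $\mathcal G'$. Let $\mathbf C$ be the set of children of $L$ in $\mathcal G'$.

For all $U,U'\in\mathbf C$ with $U$ an ancestor of $U'$, add arcs from the parents of $U$ to $U'$. Call the result $\mathcal G''$. Ancestor relations are unchanged. In the moral graph of any ancestral set, each new edge joins two nodes that were already neighbors of $L$. As $L$ is never conditioned on, the d-separations among $\mathbf O$ are unchanged.

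Work in $\mathcal G''$ with hidden set $\{L\}$. By construction, $\mathbf P(U)\subseteq\mathbf P(U')$ whenever $U,U'\in\mathbf C$ and $U$ is an ancestor of $U'$. The set $\{L\}$ is revealing, so the hypothesis of Lemma 3.3 fails. There are thus $X,Y\in\mathbf C$, neither an ancestor of the other, and nodes

$$W\in\mathbf P(X)\setminus(\mathbf P(Y)\cup\mathbf C),\qquad Z\in\mathbf P(Y)\setminus(\mathbf P(X)\cup\mathbf C).$$

The node $W$ is neither a parent nor a child of $L$, so it is a parent of $X$. It has no child in $\mathbf C\cap\mathbf{An}(W,Y)$: such a child would be an ancestor of $Y$, giving $W\in\mathbf P(Y)$. Hence $W$ is adjacent to neither $L$ nor $Y$ in the moral graph of $\mathbf{An}(W,Y)$.

By (F2), the other observed members of $\mathbf{An}(W,Y)$ separate $W$ from $Y$. Adding $X$ to them opens the path $W,L,Y$. Moreover, $X$ is inseparable from $W$ and from $Y$. All these are statements about observed d-separations, so they hold in $\mathcal G$. There, (F3) gives $X\notin\mathbf{An}(W,Y)$. So $W$ is a witness for $X$ against $Y$, and symmetrically $Z$ is one for $Y$ against $X$.

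From now on we work in $\mathcal G$. Choose an opposed pair $X,Y$ with $|\mathbf{An}(X,Y)|$ smallest, and witnesses $W$ and $Z$.

**Step 2: $\mathbf H$ is the interior of a path.** Let

$$\pi=(X=L_0,L_1,\dots,L_k,L_{k+1}=Y)$$

be a shortest $\mathbf H$-path in $\mathcal G^m(X,Y)$. It has no chord, and $L_1\to X$ and $L_k\to Y$. By Lemma C.1 its interior is revealing. By minimality, that interior is $\mathbf H$.

**Step 3: the shape of $\pi$.** Let $L_iL_{i+1}$ be the first edge of $\pi$ that is not in $\mathcal G^m(X)$. Then $1\le i\le k$ and $L_i\in\mathbf{An}(X)$. We claim that

$$L_i\to L_{i+1}\to\cdots\to L_k\to Y,\qquad L_{i+1},\dots,L_k\notin\mathbf{An}(X).\tag{3}$$

Let $j\ge i$ be the largest index such that $L_i\to\cdots\to L_j$ is a directed path. If $j>i$, then $L_{i+1}\notin\mathbf{An}(X)$ by the choice of $i$, and the same holds for its descendants. It therefore suffices to exclude $j\le k$.

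Suppose $j\le k$. There is no arc $L_{j+1}\to L_j$. For $j=i$ it would be an edge of $\mathcal G^m(X)$, and for $j>i$ it would create the chord $L_{j-1}L_{j+1}$. So $L_j$ and $L_{j+1}$ are nonadjacent in $\mathcal G$ and have a common child $Y'\in\mathbf{An}(X,Y)$.

None of their common children lies in $\mathbf{An}(X)$. This follows from the choice of $i$ if $j=i$, and from $L_j\notin\mathbf{An}(X)$ if $j>i$. Hence $Y'\in\mathbf{An}(Y)\setminus\mathbf{An}(X)$. The node $Y'$ is off $\pi$, since $\pi$ has no chord. Also $L_{j+1}\ne Y$, since $Y$ has no child in $\mathbf{An}(X,Y)$.

Put $\mathbf H'=\{L_1,\dots,L_j\}\subsetneq\mathbf H$. Under $\mathbf H'$, the path $X,L_1,\dots,L_j,Y'$ makes $X$ and $Y'$ inseparable. An $\mathbf H'$-path from $L_{j+1}$ to $X$ in $\mathcal G^m(X,L_{j+1})$ would have to use the edge $L_{j+1}L_j$, because $\pi$ has no chord. That edge is absent from $\mathcal G^m(X,L_{j+1})$. So $L_{j+1}$ is a witness for $Y'$ against $X$ under $\mathbf H'$.

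Lemma C.1, applied to $L_{j+1}$ and to $W$, shows that $\mathbf H'$ is revealing. This contradicts minimality and proves (3). The mirror image of (3) holds at the other end.

**Step 4: the witnesses can be taken to be parents.** By Step 3, for any node $U$, every hidden node of $\mathbf{An}(X,U)$ is joined to $X$ by an $\mathbf H$-path in $\mathcal G^m(X,U)$. Since $Z$ is separable from $X$, it follows that $\mathbf B(Z\mid X)$ has no hidden member.

The first edge of an $\mathbf H$-path from $Z$ to $Y$ in $\mathcal G^m(Z,Y)$ is therefore absent from $\mathcal G^m(X,Z)$. It must come from the family of a child $Z_1$ of $Z$ in $\mathbf{An}(Y)\setminus\mathbf{An}(X)$. Symmetrically, $\mathbf B(W\mid Y)$ has no hidden member, and $W\in\mathbf{An}(X)$.

Take a directed path $Z=Z_0\to Z_1\to\cdots\to Y$. Let $Y'=Z_s$ be its first node with $s\ge1$ that has a hidden parent, and put $Z'=Z_{s-1}$. Then $Y'\in\mathbf{An}(Y)\setminus\mathbf{An}(X)$.

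The set $\mathbf B(Z'\mid X)$ has no hidden member. For $s=1$ this was just shown. For $s>1$, the node $Z'$ lies outside $\mathbf{An}(X)$ and has no hidden parent. It is then observed by (3), and $\mathbf B(Z'\mid X)$ is its family.

The set $\mathbf B(Z'\mid X)$ does not contain $X$ either. Indeed, $X$ has no child in $\mathbf{An}(X,Z')$, and an arc $Z'\to X$ would put $L_1$ in the set.

Choose a hidden parent $L_p$ of $Y'$. If $Y'$ is hidden, choose its predecessor on $\pi$, which is a parent by (3). Put $\mathbf H'=\{L_1,\dots,L_p\}$. By Step 3, the path $X,L_1,\dots,L_p,Y'$ lies in $\mathcal G^m(X,Y')$. So $Z'$ is a witness for $Y'$ against $X$ under $\mathbf H'$. Lemma C.1, applied to $Z'$ and to $W$, shows that $\mathbf H'$ is revealing. Hence $\mathbf H'=\mathbf H$, and $Y'$ is observed.

Finally, $W$ is still a witness for $X$ against $Y'$. We have $W\neq Y'$, because $W\in\mathbf{An}(X)$. The set $\mathbf B(W\mid Y')\subseteq\mathbf B(W\mid Y)$ has no hidden member. It also excludes $Y'$, since $Y'$ has no child in $\mathbf{An}(W,Y')$ and an arc $W\to Y'$ would put $L_p$ in it. So $W$ is separable from $Y'$.

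The pair $X,Y'$ is thus opposed. By our choice of pair, $Y'=Y$. We have found a parent $Z'$ of $Y$ with $\mathbf B(Z'\mid X)\cap\mathbf H=\emptyset$. Symmetrically, $X$ has a parent $W'$ with $\mathbf B(W'\mid Y)\cap\mathbf H=\emptyset$. Hence $\pi$ is a bridge. ∎

### D Proofs of the Corollaries

**Corollary 4.3.** Discard isolated nodes, so that at most $2m$ nodes remain. Algorithm 1 is correct by Theorem 4.2, and it examines at most $m^2$ pairs of arcs. A moral graph is a union of families of total size $O(m)$. Breadth-first search in the node–family incidence graph therefore handles each pair in time $O(m)$.

For treks, enumerate the ends $X,Y$ and their one or two proposed instruments. There are $O(m^2)$ choices. Keep a choice if each instrument differs from the opposite end and is nonadjacent to it. When there is only one instrument, require also that its end be an ancestor of the other.

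Allow as interior nodes all nodes except the ends, the instruments and the instruments' neighbors. Two backward searches find an allowed node $T$ that minimizes the sum of its directed distances to $X$ and $Y$ through allowed nodes. The two shortest paths share only $T$, since any other common node would have a smaller sum. They form a shortest instrumented trek for this choice, found in time $O(m)$. Theorem 3.2 completes the proof. ∎

**Corollary 4.4.** If some set is revealing, take a bridge and observe only $\{X,Y\}\cup\mathbf B(W\mid Y)\cup\mathbf B(Z\mid X)$. The complement is revealing by Theorem 4.2(i). The Markov blanket of $W$ in $\mathcal G$ contains $X$ and $L_1$, and neither lies in $\mathbf B(W\mid Y)$. Thus $|\mathbf B(W\mid Y)|\le b-1$, and likewise for $Z$. At most $2b$ variables are observed.

If some set is detectable, take an instrumented trek and observe only its ends, its instruments and their neighbors. The complement is detectable by Theorem 3.2(i). Each instrument has a nonadjacent spouse on the trek, so it and its neighbors number at most $b$. They include the instrument's own end. The total is at most $2b$ with two instruments, and at most $b+1\le2b$ with one. ∎
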